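# Polymatroids and the Exact Price of Separation in Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han has given a necessary and sufficient condition for multicasting correlated sources to several sinks over an acyclic network. Ramamoorthy, Jain, Chou and Effros have shown that it cannot always be met by separate source and network codes. Here separation means that the network code, linear or not, treats the outputs of the source encoders as independent messages and hands each sink a subset of them. We ask by what factor the capacities must be enlarged to restore separation when only the number $p$ of sources is limited. For stationary ergodic finite-alphabet sources and acyclic networks with arbitrarily many sinks, the supremum of this factor is exactly

$$\sum_{m=1}^{p}\binom{p-1}{m-1}\gamma_m,\qquad \gamma_m=\inf_{z>1}\frac{(z+m-1)\ln z}{z-1}.$$

It equals $3$ for two sources and grows like $2^{p-1}\ln p$. We also show that the stricter separation considered by Han holds for all transmissible sources if and only if the capacity function of the network is a polymatroid.

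## I. Introduction

Ahlswede, Cai, Li and Yeung [1] determined when one source can be multicast to many sinks. Earlier, Han [2] had used polymatroids to determine when many correlated sources can be sent to one sink. In [3], [4], Han united the two results in a single matching condition between the conditional entropy rates of the sources and the minimum cuts of the network. The codes attaining this condition, like those of Ho *et al.* [5], perform source decoding and network decoding jointly.

With one source or one sink, the two tasks can be separated at no loss. Ramamoorthy, Jain, Chou and Effros [6] proved the same for two sources and two sinks, and gave counterexamples with three sources or three sinks. They also introduced the *price of separation*, the factor by which the capacities must be multiplied before separate codes suffice. Serving the sinks one at a time shows that the price is at most the number of sinks.

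In multicasting, however, the sinks are usually many and the sources few. The matching condition of [3] suggests a different question. It compares the source with the network through only $2^p-1$ numbers, one for each nonempty set of sources, however many sinks there are. *Is the price of separation also bounded in terms of $p$ alone, and if so, what is its worst value?*

This paper gives the exact answer for every $p$. In the worst case, each of the $2^p-1$ inequalities in the matching condition has to be paid for separately, so the price is exponential. We know of no earlier determination of this value for any $p\ge2$, and of no earlier exponential lower bound.

The paper has five sections. Section II fixes the model. Section III states and proves the main theorem, and Section IV gives two examples. Section V treats the stricter separation of [3] and comments on the origins of our methods.

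## II. Preliminaries and Notations

### A. Communication networks

A network $\mathcal N=(V,E,C)$ is a finite acyclic directed graph with capacities $c_{ij}>0$. It has a set $\Phi$ of $p$ source nodes, with no entering edges, and a disjoint set $\Psi$ of $q$ sink nodes. We write $\alpha\mathcal N$ for the network with capacities $\alpha c_{ij}$.

We put $[N]=\{1,\dots,N\}$, write $S+u$ and $S-u$ for adding and deleting an element, and write $r(S)=\sum_{i\in S}r_i$. The symbol $\mathsf E$ denotes expectation.

### B. Sources and channels

The source $X_\Phi=(X_s)_{s\in\Phi}$ is stationary and ergodic, with finite alphabets. For $S\subseteq\Phi$, put

$$\sigma(S)=H(X_S|X_{\overline S}),$$

the conditional entropy rate. This function is a co-polymatroid: it vanishes at $\emptyset$, is nondecreasing and is supermodular. The Slepian–Wolf region $\mathcal R_{\rm SW}$ consists of the vectors $R\ge0$ with $R(S)\ge\sigma(S)$ for all $S$.

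Edges are treated as noiseless links. Channel coding extends our direct part to the noisy channels of [3], and our converse needs only noiseless ones.

### C. Capacity functions

Let $\rho_t(S)$ be the minimum value of a cut separating $S\subseteq\Phi$ from the sink $t$, and let $\rho_{\mathcal N}=\min_{t\in\Psi}\rho_t$. Each $\rho_t$ is a polymatroid: it vanishes at $\emptyset$, is nondecreasing and is submodular. By [3, Theorem 3.1], transmissibility is characterized by

$$\sigma(S)\le\rho_{\mathcal N}(S)\qquad(S\subseteq\Phi).\tag{1}$$

We call a pair $(\mathcal N,X_\Phi)$ satisfying (1) *transmissible*.

### D. Encoding and decoding

A *message system* assigns to each source $s$ a finite set $K_s$ of messages, message $k$ having rate $r_k\ge0$. It assigns to each sink $t$ a demand $K(t)\subseteq\bigcup_sK_s$.

**Definition 2.1** (*achievability*). A message system is *achievable* over $\mathcal N$ if, for every $\delta>0$ and all large $n$, there is a network code with the following properties.

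- The messages $W_k$ are independent uniform strings of $\lfloor nr_k\rfloor$ bits.
- Edge $(i,j)$ carries at most $n(c_{ij}+\delta)$ bits, an arbitrary function of what node $i$ generates or receives.
- Each sink $t$ recovers $(W_k)_{k\in K(t)}$ with error probability at most $\delta$. □

**Definition 2.2** (*separability and its price*). The pair $(\mathcal N,X_\Phi)$ is *separable* if some achievable message system satisfies

$$\big(r(K(t)\cap K_s)\big)_{s\in\Phi}\in\mathcal R_{\rm SW}\qquad(t\in\Psi).\tag{2}$$

Its *price* is the infimum of those $\alpha$ for which $(\alpha\mathcal N,X_\Phi)$ is separable. We let $\Pi(p)$ be the supremum of the price over all transmissible pairs with $p$ sources. □

This is essentially the notion of [6]. The messages stand for outputs of the source encoders. By the Slepian–Wolf theorem for ergodic sources [7], condition (2) is what a sink needs in order to reproduce $X_\Phi$ from its messages, up to an arbitrarily small slack in rate. Independent random bin indices then serve as the messages. Different sinks may use different messages.

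### E. The constants $\gamma_m$

Define

$$\gamma_m=\inf_{z>1}\frac{(z+m-1)\ln z}{z-1}.$$

This sequence is nondecreasing, with $\gamma_1=1$, $\gamma_2=2$ and $\gamma_3=2.745\ldots$. It also gives the sharp correction factor for the harmonic mean of $m$ dependent p-values (Vovk and Wang [8]). The next two lemmas are two dual descriptions of it, which we prove for completeness.

**Lemma 2.1.** For each $\varepsilon>0$ there is a step function $\lambda_m:[0,\gamma_m+\varepsilon)\to[0,1]$ such that

$$\sum_{i=1}^m\int\lambda_m(\theta)\,\mathbf 1\{\lambda_m(\theta)\le x_i\}\,d\theta\ge1\tag{3}$$

whenever $x_i\ge0$ and $\sum_ix_i\ge1$.

*Proof.* For $z>1$ put $a=1/(z+m-1)$ and $b=za$, so that $b-a=1-ma$. The measure with density $1/((b-a)\lambda)$ on $[a,b]$ has mass $(z+m-1)\ln z/(z-1)$. Its first moment over $\lambda\le x$ is $(\min(x,b)-a)^+/(b-a)$.

The sum of these moments at $x_1,\dots,x_m$ is at least $1$. This is clear if some $x_i\ge b$, and otherwise it follows from $\sum_i(x_i-a)\ge b-a$.

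Round $\lambda$ down to an integer power of $1+\delta$ and multiply the measure by $1+\delta$. This preserves the inequality and makes the support finite. For suitable $z$ and small $\delta$, the mass is below $\gamma_m+\varepsilon$. Represent the measure by a step function and pad it with the value $0$. □

**Lemma 2.2.** There are random variables $\xi_1,\dots,\xi_m$ with $\Pr\{\xi_i>x\}=1/x$ for $x\ge1$, such that $\sum_i\xi_i\ge m\gamma_m$ almost surely.

*Proof.* For $m\le2$, use $1/U$ and $1/(1-U)$ with $U$ uniform on $(0,1)$.

For $m\ge3$ we use a theorem of Wang and Wang [9]. If a law has a nonincreasing density on a bounded interval $[x_0,x_1]$ and mean at least $x_0+(x_1-x_0)/m$, then there are $m$ variables with this law whose sum is constant.

The equation $z\ln z/(z-1)=(z+m-1)/m$ has a root $z\ge m-1$. Indeed, the left side is the larger at $z=m-1$, because $\ln x\ge2(x-1)/(x+1)$ for $x\ge1$, and it is the smaller for large $z$. Define $a,b$ from this root as above. Then $b=1-(m-1)a$ and $a\le1/(2m-2)$.

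If $U$ is uniform on $[a,b]$, then $1/U$ has a decreasing density on $[1/b,1/a]$. Its mean is

$$\frac{\ln z}{b-a}=\frac1{mab}=\frac1b+\frac1m\Big(\frac1a-\frac1b\Big),$$

and this is at least $\gamma_m$. Hence $m$ copies of $1/U$ can be coupled to have sum $1/(ab)\ge m\gamma_m$. Use this coupling with probability $b-a$.

With the remaining probability $ma$, draw $v$ uniformly from $(0,a)$. Give one randomly chosen coordinate the value $1/v$, and give all the others the value $1/(1-(m-1)v)$. The sum is $1/(v(1-(m-1)v))\ge1/(ab)$. In the resulting mixture, each $1/\xi_i$ is uniform on $(0,1)$. □

## III. Main Result

**Theorem 3.1.** For every $p\ge1$,

$$\Pi(p)=\sum_{m=1}^p\binom{p-1}{m-1}\gamma_m.\tag{4}$$

The supremum is approached by memoryless sources on noiseless networks. Linear network codes suffice for the upper bound. □

**Remark 3.1.** The first values are $\Pi(1)=1$, $\Pi(2)=3$, $\Pi(3)=7.74\ldots$ and $\Pi(4)=18.45\ldots$.

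For $m\ge2$, considering $z\le m$ and $z\ge m$ separately gives $\gamma_m\ge\ln m$. The choice $z=1+m\ln m$ gives $\gamma_m\le\ln m+\ln\ln m+O(1)$. Therefore

$$\Pi(p)=(1+o(1))\,2^{p-1}\ln p.$$ □

**Remark 3.2.** The right side of (4) equals $\sum_{S\ni s}\gamma_{|S|}$ for any fixed source $s$. Each source thus pays once for every inequality of (1) in which it takes part. The factor $\gamma_{|S|}$ arises because different sinks split the rate $\sigma(S)$ differently among the members of $S$. □

*Proof of Theorem 3.1.*

### 1. Converse part

We give each source a private subnetwork on which no code does appreciably better than time-sharing among ordinary multicasts of different rates. We then choose the source so that the $2^p-1$ inequalities (1) involve widely different scales.

*a) The subnetwork.* Fix positive integers $h,g,N$. The subnetwork of a source $s$ has nodes $v_y$ for $y\in[N]$, and nodes $v'_e,v''_e$ for $e=(e_1,\dots,e_h)\in[N]^h$. Its edges, all of capacity $1$, are

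$$(s,v_y),\qquad(v_{e_i},v'_e)\ \ (i\in[h]),\qquad(v'_e,v''_e).$$

A sink *taps* $e$ if it is joined to $v''_e$ by an edge of capacity $1$.

Sinks tap tuples in groups. Put $\eta=1+\frac12+\dots+\frac1h$. A random *group* $G=(e^1,\dots,e^g)$ is drawn as follows.

1. Choose $f\in[h]$ with probability $1/(f\eta)$, and then a uniform $f$-subset $F$ of $[h]$.
2. Choose independent uniform indices in $[N]$: one *core* index $y_i$ for each $i\notin F$, and *fresh* indices $y_{i1},\dots,y_{ig}$ for each $i\in F$.
3. Set $e^j_i=y_i$ for $i\notin F$, and $e^j_i=y_{ij}$ for $i\in F$.

If all indices drawn for $\ell$ groups are distinct, a sink tapping these groups has a flow of value $g\ell$ from $s$. Each tuple is fed through one of its own fresh indices.

Suppose that a message system is achievable when the capacities are multiplied by $\alpha$. Let $Y_y$ be the data on $(s,v_y)$ and $Z_e$ the data on $(v'_e,v''_e)$. Divide all joint entropies by $n$ and take a subsequential limit as $n\to\infty$ and $\delta\to0$. We obtain a polymatroid $H$ on the symbols $W_k$ ($k\in K_s$), $Y_y$ and $Z_e$ with

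$$H(W_D)=r(D),\quad H(Y_y)\le\alpha,\quad H(Z_e)\le\alpha,\quad H(Z_e|Y_{e_1},\dots,Y_{e_h})=0.$$

We call any such polymatroid an *$\alpha$-code*. We keep the usual entropy notation and use only Shannon's inequalities. Random choices select symbols, and $H$ is evaluated for each outcome before an expectation is taken.

For a set $A$ of symbols, let

$$D(A)=\{k:H(W_k|A)=0\}$$

be the set of messages decodable from $A$. Note that $r(D(A))\le H(A)$. Write $Z_G=(Z_{e^1},\dots,Z_{e^g})$, and for independent groups $G_1,G_2,\dots$ put

$$\mu(\ell)=\mathsf E\,r\big(D(Z_{G_1},\dots,Z_{G_\ell})\big).$$

*b) One group is of little direct use.* Fix $\Lambda\ge1$. For a large integer $\ell_0$, put $\beta=\lceil\ell_0^{2/3}\rceil$ and $J=\lceil\ell_0^{1/6}\rceil$.

A *column* is a list of $g$ symbols $Y_y$ with independent uniform indices. A *window* consists of $\beta$ independent columns. Let $Q_1,Q_2,\dots$ be independent windows, let $\iota$ be uniform on $\{0,\dots,J-1\}$, and put $Q=(Q_1,\dots,Q_\iota)$. These objects are independent of all groups and are used only in the analysis.

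**Lemma 3.1.** For every $\alpha$-code and every fixed set $B$ of symbols with $H(B)\le\alpha g\Lambda\ell_0$,

$$\mathsf E\,H\big(W_{D(B,Q,Z_G)}\,\big|\,B,Q\big)\le\alpha\Big(\frac g\eta+h+o(1)\Big).$$

Here $o(1)\to0$ as $\ell_0\to\infty$ with $h,g,\Lambda$ fixed, uniformly in $N$, $B$, $\alpha$ and the code.

*Proof.* Put $D=D(B,Q,Z_G)$ and $Q'=Q_{\iota+1}$. Let $Y_{\rm core}$ be the core symbols of $G$, and put $\Omega=(B,Q,Q',Y_{\rm core})$.

The fresh symbols $Y_{ij}=Y_{y_{ij}}$ form an array with columns $\mathbf Y_i$ ($i\in F$) and rows $j\in[g]$. The symbol $Z_{e^j}$ is determined by $\Omega$ and row $j$.

*Step 1: conditioning on $\Omega$.* We have $I(W_D;Q'|B,Q)\le I(Z_G;Q'|B,Q)$. By the chain rule over $\iota$, the right side has mean at most $\alpha g/J$. Since $H(Y_{\rm core})\le\alpha h$,

$$\mathsf E\,H(W_D|B,Q)\le\frac{\alpha g}J+\alpha h+\mathsf E\,H(W_D|\Omega).\tag{5}$$

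*Step 2: the fresh symbols are nearly independent.* Put

$$\kappa=\sum_{i,j}I\big(Y_{ij};\text{the other entries of the array}\,\big|\,\Omega\big).$$

By the chain rule, any two disjoint parts of the array have mutual information at most $\kappa$ given $\Omega$.

The core and the other entries comprise at most $hg$ independently drawn symbols. When $\beta\ge h$, this is no more than one window. Each term of $\kappa$ therefore has mean at most $\mathsf E\,I(Y_{ij};Q_{\iota+2}|B,Q,Q')$, which is at most $\alpha/J$ by the chain rule over $\iota$. Thus

$$\mathsf E\,\kappa\le\alpha hg/J.\tag{6}$$

*Step 3: few messages need two columns.* Consider the list of $\beta+f$ columns formed by $Q'$ and the array. Suppose that a message $k$ is decodable from $B,Q,Y_{\rm core}$ and the whole list. Call a position in the list *pivotal* for $k$ if deleting that column destroys decodability.

Let $D^*$ consist of the $k\in D$ with at least two pivotal positions. If $k\in D$, then $Q'$ is not needed to decode $k$, so all its pivotal positions belong to the array.

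The columns are independent and identically distributed. We may therefore draw the list first, and then choose at random the $f$ positions that form the array. Two given positions are both chosen with probability at most $(h/\beta)^2$. The messages decodable from $B,Q,Y_{\rm core}$ and the whole list have total rate at most $\alpha g(\Lambda\ell_0+J\beta+h)$. Hence

$$\mathsf E\,r(D^*)\le(h/\beta)^2\,\alpha g(\Lambda\ell_0+J\beta+h)=\alpha\cdot o(1).\tag{7}$$

*Step 4: the remaining messages.* Partition $D\setminus D^*$ into sets $D_i$ ($i\in F$), so that no column other than $i$ is pivotal for a member of $D_i$. Then $W_{D_i}$ is determined by $\Omega$ and the array, even after any one column $i'\ne i$ is deleted.

Expand $H(W_{D_i}|\Omega,\mathbf Y_i)$ by the chain rule along the columns $i'\ne i$. The term for $i'$ is at most the mutual information, given $\Omega$, between column $i'$ and the other columns. So each term is at most $\kappa$. Since $W_{D_i}$ is also determined by $(\Omega,Z_G)$,

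$$H(W_{D_i}|\Omega)\le I(Z_G;\mathbf Y_i|\Omega)+h\kappa.$$

Moreover,

$$H(Z_G|\Omega,\mathbf Y_i)\ge\sum_jH(Z_{e^j}|\Omega,Y_{ij},\text{the rows other than }j)\ge\sum_jH(Z_{e^j}|\Omega,Y_{ij})-g\kappa.$$

Together with $H(Z_G|\Omega)\le\sum_jH(Z_{e^j}|\Omega)$, these inequalities give

$$H(W_D|\Omega)\le r(D^*)+h(h+g)\kappa+\sum_{i\in F}\sum_{j=1}^gI(Z_{e^j};Y_{ij}|\Omega).\tag{8}$$

*Step 5: telescoping.* For a uniform $e\in[N]^h$ and an independent uniform $f$-subset $F$, put

$$\phi_f=\mathsf E\,H\big(Z_e\,\big|\,B,Q,Q',(Y_{e_i})_{i\notin F}\big).$$

Then $\phi_0=0$ and $\phi_h\le\alpha$. Each $e^j$ is uniform and independent of $(F,Q,Q')$. Given $f$, the double sum in (8) therefore has mean $gf(\phi_f-\phi_{f-1})$. Averaging with the weights $1/(f\eta)$ gives $g\phi_h/\eta\le\alpha g/\eta$. The lemma now follows from (5)–(8). □

*c) No code beats time-sharing.*

**Lemma 3.2.** Given $\varepsilon>0$ and $\Lambda\ge1$, there are $h,g$ such that the following holds for all large $\ell_0$ and all $N$. For every $\alpha$-code there are numbers $\nu_j\ge0$ ($\ell_0\le j\le\Lambda\ell_0$) with

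$$\sum_j\nu_j\le(1+\varepsilon)\alpha,\qquad\mu(\ell)\le g\sum_{j=\ell_0}^{\ell}j\nu_j\quad(\ell_0\le\ell\le\Lambda\ell_0).$$

*Proof.* Choose $h$, and then $g$, so that $\Lambda(1/\eta+h/g)\le\varepsilon/2$. Write $Z^\ell=(Z_{G_1},\dots,Z_{G_\ell})$ and $D^\ell=D(Q,Z^\ell)$. Define

$$I_\ell=\mathsf E\,H(W_{D^\ell}|Q),\qquad P_\ell=\mathsf E\,H(Z^\ell|Q,W_{D^\ell}),\qquad\Delta_\ell=\mathsf E\,H(W_{D^\ell}|Q,Z^{\ell-1}).$$

The sequence $I_\ell$ is nondecreasing, and

$$I_\ell+P_\ell=\mathsf E\,H(Z^\ell|Q)\le\alpha g\ell.\tag{9}$$

Han's inequality [10] states that

$$(\ell-1)H(A_1,\dots,A_\ell|B)\le\sum_iH\big((A_j)_{j\ne i}\,\big|\,B\big).$$

Apply it to the $\ell$ groups, conditionally on $(Q,W_{D^\ell})$. The set $D^\ell$ is symmetric in the groups, so

$$\frac{P_\ell}\ell\le\frac{\mathsf E\,H(Z^{\ell-1}|Q,W_{D^\ell})}{\ell-1}=\frac{P_{\ell-1}+I_{\ell-1}+\Delta_\ell-I_\ell}{\ell-1}.$$

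Sum this over $\ell_0<\ell\le\Lambda\ell_0$. Using (9) at $\ell_0$ and $P_\ell\ge0$, we get

$$\frac{I_{\ell_0}}{\ell_0}+\sum_{\ell>\ell_0}\frac{I_\ell-I_{\ell-1}}{\ell-1}\le\alpha g+\Lambda\max_\ell\Delta_\ell.$$

By Lemma 3.1, applied conditionally on the first $\ell-1$ groups with $B=Z^{\ell-1}$, the right side is at most $\alpha g(1+\varepsilon/2+o(1))$.

Finally, $\mu(\ell)\le\mathsf E\,r(D^\ell)\le I_\ell+\alpha gJ\beta$, and $J\beta=o(\ell_0)$. We may therefore take

$$\nu_{\ell_0}=\frac{I_{\ell_0}+\alpha gJ\beta}{g\ell_0},\qquad\nu_j=\frac{I_j-I_{j-1}}{gj}\quad(j>\ell_0).$$ □

*d) The source.* Fix $\varepsilon\in(0,1)$, an integer $\Xi\ge p\gamma_p$ and an integer $\Gamma\ge2^p\Xi/\varepsilon$. Put $\Lambda=\Gamma^{2^p}$. Take $h,g$ and $\ell_0\ge1+1/\varepsilon$ as in Lemma 3.2.

List the nonempty subsets of $\Phi$ in an order extending inclusion. Give the $i$-th set $S$ the scale $u_S=\ell_0\Gamma^{i-1}$. We construct a memoryless source with

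$$\sigma(S)=g\,u_S\,|S|\gamma_{|S|}.\tag{10}$$

Take independent finite-valued variables $U_S$ with entropies $b_S$, and let $X_s=(U_S)_{S\ni s}$. Then $\sigma(S)=\sum_{T\subseteq S}b_T$, so (10) determines the numbers $b_S$ recursively. They are nonnegative by induction, because the values in (10) satisfy

$$\sum_{\emptyset\ne T\subsetneq S}\sigma(T)\le2^pg\,\Xi\,u_S/\Gamma\le g\,u_S.\tag{11}$$

*e) The sinks.* Give each source its own subnetwork. For each nonempty $S$, perform the following experiment.

1. Draw $(\xi_s)_{s\in S}$ from Lemma 2.2, with $m=|S|$.
2. Put $L_{S,s}=\lceil u_S\min(\xi_s,\Xi)\rceil$.
3. For each $s\in S$, draw $L_{S,s}$ independent groups in the subnetwork of $s$.

Choose $N$ so large that, for every $S$, all indices drawn are distinct with probability at least $1-\varepsilon$.

Create a sink for every $S$ and every possible collection of groups with distinct indices. There are finitely many. This sink taps those groups, and it has a direct edge of capacity $\sigma(\Phi)$ from each source outside $S$.

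We check (1) at such a sink $t$, for a nonempty set $T\subseteq\Phi$.

- If $T\not\subseteq S$, a direct edge gives $\rho_t(T)\ge\sigma(\Phi)\ge\sigma(T)$.
- If $T\subsetneq S$, then $\rho_t(T)\ge gu_S\ge\sigma(T)$ by (11).
- If $T=S$, then $\rho_t(S)\ge g\sum_sL_{S,s}\ge\sigma(S)$ by Lemma 2.2 and (10). The truncation is harmless because $\Xi\ge|S|\gamma_{|S|}$.

Thus the pair is transmissible.

*f) The count.* Suppose that the pair becomes separable when the capacities are multiplied by $\alpha$. Each subnetwork then carries an $\alpha$-code. Let $\mu_s$ and $\nu_{s,j}$ be its quantities from Lemma 3.2.

Consider a sink created for $S$, and a source $s\in S$. Apart from the tuples tapped in the subnetwork of $s$, everything this sink receives is a function of the messages of other sources. Those messages are independent of $W_{K_s}$. By Fano's inequality, each message of $s$ demanded by the sink is therefore decodable, in the $\alpha$-code, from the tapped symbols $Z_e$ alone.

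By (2), the messages it demands from $S$ have total rate at least $\sigma(S)$. Taking expectations in the experiment gives

$$(1-\varepsilon)\sigma(S)\le\sum_{s\in S}\mathsf E\,\mu_s(L_{S,s})\le g\sum_{s\in S}\sum_jj\,\nu_{s,j}\Pr\{L_{S,s}\ge j\}.$$

Divide by $gu_S$ and sum over $S$:

$$(1-\varepsilon)\sum_S|S|\gamma_{|S|}\le\sum_s\sum_j\nu_{s,j}\sum_{S\ni s}\frac{j\Pr\{L_{S,s}\ge j\}}{u_S}.\tag{12}$$

In the innermost sum, only sets with $\Xi u_S\ge j$ contribute. The first of them contributes at most $j/(j-1)\le1+\varepsilon$, because $\Pr\{L_{S,s}\ge j\}\le u_S/(j-1)$. Each later one contributes at most $j/u_S\le\Xi/\Gamma$, and together these contribute at most $\varepsilon$.

The right side of (12) is thus at most $p(1+2\varepsilon)(1+\varepsilon)\alpha$. On the left,

$$\sum_S|S|\gamma_{|S|}=p\sum_{m=1}^p\binom{p-1}{m-1}\gamma_m.$$

Since $\varepsilon$ is arbitrary, $\Pi(p)$ is at least the right side of (4).

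### 2. Direct part

Let $(\mathcal N,X_\Phi)$ be transmissible, and fix $\varepsilon>0$. Enlarging each capacity by a factor of at most $1+\varepsilon$, we may assume that all capacities are rational. Condition (1) is preserved.

*a) One time slot.* Suppose that each source $s$ sends a single message of rate $r_s$. Say that the sink $t$ *resolves $s$ at $r$* if some minimizer of

$$A\mapsto\rho_t(A)-r(A)\qquad(A\subseteq\Phi)$$

does not contain $s$. By submodularity there is a least minimizer, and $t$ resolves exactly the sources outside it.

**Lemma 3.3.**

1. If $t$ resolves $s$ at $r$ and $0\le r'\le r$, then $t$ resolves $s$ at $r'$.
2. For rational $r$, there is one linear network code with which every sink recovers, without error, the messages of all sources that it resolves.

*Proof.* 1) Let $A$ be a minimizer for $r$ avoiding $s$, and let $A'$ be a minimizer for $r'$. Then

$$(\rho_t-r')(A\cup A')-(\rho_t-r')(A)\ge(\rho_t-r)(A\cup A')-(\rho_t-r)(A)\ge0.$$

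Submodularity now shows that $A\cap A'$ is a minimizer for $r'$.

2) Scale all rates and capacities to integers, and regard the coding coefficients as indeterminates, as in [11]. For $T\subseteq\Phi$, consider the columns of the transfer matrix to $t$ that belong to the sources in $T$. Their generic rank is the maximum flow

$$\hat\rho_t(T)=\min_{A\subseteq T}\{\rho_t(A)+r(T\setminus A)\}.$$

Indeed, cuts bound the rank from above, and routing along a maximum integral flow makes a minor of that order nonzero. Over a large finite field, one choice of coefficients keeps all of these finitely many minors nonzero.

If $t$ resolves $s$, then $\hat\rho_t(\Phi)=\hat\rho_t(\Phi-s)+r_s$. The columns of $s$ are then independent modulo the other columns, so the message of $s$ is determined. □

**Lemma 3.4.** For each sink $t$ and each nonempty $S$ there are numbers $R_s\ge0$ ($s\in S$), with $R(S)\ge\sigma(S)$, having the following property. The sink $t$ resolves $s\in S$ at every $r\ge0$ satisfying

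$$r_u\le R_s\quad(u\in S),\qquad r_u\le\sigma(S+u)-\sigma(S)\quad(u\notin S).\tag{13}$$

*Proof.* Let $r^y$ have the value $y$ on $S$ and the value $\sigma(S+u)-\sigma(S)$ at each $u\notin S$. For $s\in S$, consider the set of $y\ge0$ such that $t$ resolves $s$ at $r^y$. It is closed, contains $0$, and excludes all $y>\rho_t(\{s\})$. By Lemma 3.3 it is an interval $[0,R_s]$, and the stated property holds.

The function $\Theta(y)=\min_A\{\rho_t(A)-r^y(A)\}$ is continuous and piecewise linear. Away from its breakpoints, its slope is $-|A\cap S|$, where $A$ is the least minimizer. For this minimizer, $A\cap S=\{s:R_s<y\}$. Hence

$$\Theta(y)=\Theta(0)-\sum_{s\in S}(y-R_s)^+.$$

For large $y$ the least minimizer $A$ contains $S$. By (1) and the supermodularity of $\sigma$,

$$\rho_t(A)\ge\sigma(A)\ge\sigma(S)+\sum_{u\in A\setminus S}\big(\sigma(S+u)-\sigma(S)\big).$$

Thus $\Theta(y)\ge\sigma(S)-|S|y$, which gives $\Theta(0)+R(S)\ge\sigma(S)$. Taking $A=\emptyset$ shows that $\Theta(0)\le0$. □

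*b) Residual demands.* Define $d(\emptyset)=0$ and, recursively,

$$d(S)=\Big(\sigma(S)-\sum_{T\subsetneq S}d(T)\Big)^+.$$

Then

$$\sum_{T\subseteq S}d(T)\ge\sigma(S),\tag{14}$$

with equality if $d(S)>0$. It follows that

$$d(S+u)\le\sigma(S+u)-\sigma(S)\qquad(u\notin S),\tag{15}$$

$$d(S)+\sum_{s\in S}d(S-s)\le\sigma(S)\qquad\text{if }d(S)>0.\tag{16}$$

*c) The schedule.* Take the functions $\lambda_m$ of Lemma 2.1. Put $w_0=0$ and $w_m=\gamma_m+\varepsilon-w_{m-1}$. Since $\gamma_m$ is nondecreasing, induction gives $0\le w_m\le\gamma_m+\varepsilon$.

For each nonempty $S$, with $m=|S|$, there is a *phase* of duration $w_m$. At time $\theta\in[0,w_m)$ of this phase:

- each $s\in S$ sends at rate $d(S)\lambda_m(\theta)$, with label $S$;
- each $u\notin S$ sends at rate $d(S+u)\lambda_{m+1}(w_{m+1}+\theta)$, with label $S+u$.

Divide the phases into finitely many slots on which all rates are constant. In each slot, every source sends a new message.

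Under the label $S$, a source $s\in S$ runs through the whole function $\lambda_{|S|}$ exactly once. It covers the first part in phase $S$ and the rest in phase $S-s$. By Pascal's rule, the total duration is

$$\sum_{m=1}^p\binom pmw_m=\sum_{m=1}^p\binom{p-1}{m-1}(w_m+w_{m-1})=\sum_{m=1}^p\binom{p-1}{m-1}(\gamma_m+\varepsilon).\tag{17}$$

*d) What a sink receives.* Fix $t$, and fix $S$ with $d(S)>0$. Take the numbers $R_s$ of Lemma 3.4. Put $\tilde R_s=R_s$ if $R_s\ge d(S-s)$, and $\tilde R_s=0$ otherwise. By (16), $\tilde R(S)\ge d(S)$.

We claim that $t$ resolves $s$ in every slot where $s$ sends with label $S$ at a positive rate not exceeding $\tilde R_s$.

- In phase $S$, all members of $S$ send at the same rate as $s$. The other sources satisfy (13) by (15).
- In phase $S-s$, the members of $S-s$ send at rates at most $d(S-s)\le R_s$. A source $u\notin S$ sends at rate at most
$$d(S-s+u)\le\sigma(S-s+u)-\sigma(S-s)\le\sigma(S+u)-\sigma(S),$$
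by (15) and supermodularity.

In both cases (13) holds, which proves the claim.

Apply (3) with $x_s=\tilde R_s/d(S)$. It shows that the messages with label $S$ resolved by $t$ have total rate at least $d(S)$, where each slot is weighted by its duration. Different labels refer to different messages. By (14), the messages that $t$ resolves from the sources in any set $S$ therefore have total rate at least $\sigma(S)$. This is (2).

Finally, round the slot rates down to rationals, losing a factor of at most $1+\varepsilon$, and lengthen all slots by that factor. By Lemma 3.3, the resulting message system is achievable by time-sharing linear codes. The price is at most $(1+\varepsilon)^2$ times (17). Letting $\varepsilon\to0$ completes the proof of Theorem 3.1. □

## IV. Examples

*Example 1.* Let $p=2$. Then

$$d(\{s_1\})=H(X_1|X_2),\qquad d(\{s_2\})=H(X_2|X_1),\qquad d(\Phi)=I(X_1;X_2)=:I.$$

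Inequality (3) holds with $\lambda_1\equiv1$ on $[0,1)$ and $\lambda_2\equiv\frac12$ on $[0,2)$. The schedule consists of three slots of unit duration, with rate pairs

$$\big(H(X_1|X_2),\tfrac I2\big),\qquad\big(\tfrac I2,H(X_2|X_1)\big),\qquad\big(\tfrac I2,\tfrac I2\big).$$

On any network satisfying (1), every sink recovers the two messages whose rates are conditional entropies. From at least one source, it also recovers both messages of rate $I/2$. By Theorem 3.1, no factor smaller than $3$ suffices for all networks and sources. This contrasts with the factor $1$ found in [6] for two sinks.

*Example 2.* If the number $q$ of sinks is fixed instead, and the number of sources is unrestricted, the worst price is exactly $q$. The upper bound follows by time-sharing the single-sink solutions of [2].

For the lower bound, take independent uniform bits $U_1,\dots,U_q$. Let the source $s_i$ observe $U_i$, and let the source $s_i'$ observe $(U_j)_{j\ne i}$. Use edges $(s_i,v)$, $(v,v')$ and $(v',t_i)$ of capacity $1$, and edges $(s_i',t_i)$ of capacity $q$.

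Sending the modulo-2 sum of all the bits over $(v,v')$ shows that the pair is transmissible. Among the sources that can reach $t_i$, only $s_i$ observes $U_i$. Hence (2) forces $t_i$ to demand messages of total rate at least $1$ from $s_i$.

The messages of $s_i'$ are independent of the messages of $s_1,\dots,s_q$, so they cannot help in network decoding. All $q$ demands must therefore be decodable from the edge $(v,v')$ alone, and the price is at least $q$.

## V. Alternative Separability Condition

In [3, Remark 5.2], each source is compressed to one message, which every sink must recover. This stricter separation is shown there to be equivalent to the existence of $R\ge0$ with

$$\sigma(S)\le R(S)\le\rho_{\mathcal N}(S)\qquad(S\subseteq\Phi).\tag{18}$$

Its price can be infinite even for $p=2$: send two identical sources to two sinks over two disjoint edges. The networks on which it costs nothing have a simple description.

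**Theorem 5.1.** Condition (18) is solvable for every source transmissible over $\mathcal N$ if and only if $\rho_{\mathcal N}$ is a polymatroid.

*Proof.* Sufficiency is due to Han [2], [4]. Between a co-polymatroid and a polymatroid that dominates it, there always lies a nonnegative additive function [3, Lemma 5.1].

For necessity, write $\rho=\rho_{\mathcal N}$. This function is nondecreasing and vanishes at $\emptyset$. Suppose that

$$\rho(A)+\rho(B)<\rho(A\cap B)+\rho(A\cup B).$$

Let the sources in $A\cap B$ share a variable of entropy $\rho(A\cap B)$. Let the sources in $A\cup B$ share an independent variable of entropy $\rho(A\cup B)-\rho(A\cap B)$. The monotonicity of $\rho$ gives $\sigma\le\rho$, with equality at $A\cap B$ and at $A\cup B$. A solution of (18) would then satisfy

$$\rho(A\cap B)+\rho(A\cup B)\le R(A\cap B)+R(A\cup B)=R(A)+R(B)\le\rho(A)+\rho(B),$$

a contradiction. □

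**Remark 5.1** (*related work*). Sinks that accept any sufficiently large set of messages from a single source occur in the non-uniform demand problem of Cassuto and Bruck [12]. Several ideas in our proof have earlier sources.

- The use of Han's inequality in Lemma 3.2 follows the converse for symmetrical multilevel diversity coding [13]. The added difficulty here is that the decoded messages depend on the sink, and Lemma 3.1 removes it.
- The core and fresh indices are in the spirit of pliable index coding [14] and of the Steiner tree construction of Zosin and Khuller [15].
- Conditioning on a random sample to remove correlations is a standard device; see [16].
- Step 3 of Lemma 3.1 is akin to the sampling argument of Katz and Trevisan [17].
- The numbers $R_s$ in Lemma 3.4 are a variant of Fujishige's lexicographically optimal base [18]. □

**Remark 5.2** (*scope*). Theorem 3.1 determines a supremum, and the networks approaching it have a very large number of sinks. Together with Example 2, it bounds the price by $\min\{q,\Pi(p)\}$. We have not determined the worst price when $p$ and $q$ are both fixed. The theorem also depends on the requirement that the network deliver the messages themselves, and it says nothing about decoders that work with mixtures of them. □
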